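# On the Gap Above Zero in the Spectrum of the Bethe Hessian for Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of communities $K$ in a network is often estimated by counting the negative eigenvalues of the Bethe Hessian $H_\zeta$. Consistency theorems show that the $(K+1)$th eigenvalue is nonnegative, but not how large it is. We determine this margin for degree-corrected block models with $N$ nodes whose mean matrix has largest eigenvalue $\rho$, where $1\le\rho=o(\log N)$. When $\zeta^2$ exceeds $\rho$ by a constant factor and is small compared with the maximum degree, we find the margin and the next $N^\alpha$ eigenvalues, for any $\alpha<1$, up to a factor $1+o(1)$. As $\zeta$ and $\rho$ decrease, the answer passes through infinitely many regimes. For bounded parameters it is of order $\zeta^{2\log^*N}/\log N$, where $\log^*$ is the iterated logarithm. For growing degrees we also find the order of the margin on a range below $\sqrt\rho$, where it is larger by an unbounded factor. The results give the largest tolerance with which the eigenvalues can be counted, and they show that the normalized Bethe Hessian does not concentrate in the upper range.

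**Keywords:** Bethe Hessian; Branching process; Community number estimation; Degree-corrected block model; Lifshitz tail; Spectral gap

## 1. Introduction

Most community detection methods take the number of communities $K$ as an input. In sparse networks, $K$ is hard to read from the adjacency spectrum, whose extreme eigenvalues come from nodes of high degree (Benaych-Georges, Bordenave, and Knowles 2019). Saade, Krzakala, and Zdeborová (2014) proposed counting the negative eigenvalues of the Bethe Hessian $H_\zeta$ instead.

This proposal now has a substantial theory. Le and Levina (2022) treated expected degrees $\omega(\log N)$. Hwang et al. (2023) considered sub-logarithmic degrees and proposed a whole "oracle interval" of admissible values of $\zeta$. Mohanty, Raghavendra, and Wu (2024), Stephan and Zhu (2025), and Dong and McKenzie (2026a) treated bounded degrees.

If many values of $\zeta$ give the right count, it is natural to ask by what margin each of them does so. The margin against overestimation is the $(K+1)$th smallest eigenvalue of $H_\zeta$, which we call the *gap*. The argument of Hwang et al. compares $H_\zeta$ with a population matrix whose gap is at least $\zeta^2-1$, and so suggests a wide margin. *To our knowledge, however, not even the order of the gap has been determined in the sub-logarithmic regime.*

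Our contributions are as follows.

- For $\zeta$ above $\sqrt\rho$, we give the exact first-order asymptotics of the gap and of the eigenvalues that follow it. One formula covers all degrees from bounded to $o(\log N)$, and allows unequal expected degrees and growing $K$. *For bounded parameters the gap is of order $\zeta^{2\log^*N}/\log N$.*
- On a range of $\zeta$ below $\sqrt\rho$, we find the order of the gap when $\rho\ge(\log\log N)^2$. *The gap is governed by nodes of high degree above $\sqrt\rho$, and by nodes of low degree on this lower range.*
- We find the sharp tolerance for the counting estimator. We also show that a concentration lemma of Hwang et al. (2023) cannot hold as stated.

Section 2 describes the model and related work. Section 3 presents the results on the gap, Section 4 applies them to the estimation of $K$, and Section 5 discusses what remains open. The proofs are in Appendices A–C.

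## 2. Preliminaries

### 2.1. Notation

The network $G$ has node set $[N]$, adjacency matrix $A$ and diagonal degree matrix $D$. For another graph $F$ we write $A_F$ and $D_F$, and $d_F$ denotes distance in $F$. The $j$th smallest eigenvalue of a symmetric matrix is $\lambda_j^\uparrow$, the spectral norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order.

We write $\log_h$ for the $h$-fold logarithm, and $\log^*N$ for the least $h$ with $\log_hN\le1$. "With high probability" (whp) means with probability tending to one. Positive constants $c,C$ may depend on all parameters declared to be fixed.

### 2.2. Network Generative Model

We use the degree-corrected block model, conditional on the labels $z_i\in[K]$ and degree parameters $\psi_i$. Put $P_{ij}=\psi_i\psi_jB_{z_iz_j}$, where $B$ is positive definite. The entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables, and $A_{ii}=0$. We keep the diagonal of $P$, so $P\succeq0$ has rank $K$. Its nonzero eigenvalues are $\rho=\mu_1\ge\dots\ge\mu_K$. Let
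$$d_{\min}=\min_i\sum_jP_{ij},\qquad x=\frac{\log N}{\rho}.$$
Throughout, $\kappa\ge1$ and $\varepsilon\in(0,1)$ are fixed, and we assume
$$\frac{\rho}{\kappa N}\le P_{ij}\le\frac{\kappa\rho}{N},\qquad 1\le\rho=o(\log N),\qquad K=N^{o(1)}.$$
Thus $x\to\infty$. Our main range of parameters is
$$(1+\varepsilon)\rho\le\zeta^2=o\!\left(\frac{\log N}{\log x}\right).\tag{U}$$
The quantity $\log N/\log x$ is the order of the maximum degree.

### 2.3. The Bethe Hessian Matrix

The Bethe Hessian is $H_\zeta=(\zeta^2-1)I+D-\zeta A$. For a graph $F$ and complex $z$ with $|z|<1$, define
$$\mathcal H_F(z)=I+\frac{z^2D_F-zA_F}{1-z^2}.$$
We write $t=1/\zeta$, so that $H_\zeta=(\zeta^2-1)\mathcal H_G(t)$.

### 2.4. Review of Related Results

Saade et al. (2014) argued by the cavity method that the bulk of the spectrum is nonnegative and reaches zero at $\zeta=\sqrt\rho$. The closest rigorous results are those of Stephan and Zhu (2025) and Dong and McKenzie (2026a). For a common expected degree, they determine the number of negative eigenvalues at $\zeta$ slightly above $\sqrt\rho$, and hence the sign of the gap. Dong and McKenzie (2026b) locate the negative outliers.

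At $\zeta=1$ the Bethe Hessian is the graph Laplacian. Its small eigenvalues were studied by Khorunzhiy, Kirsch, and Müller (2006), Ducatez and Rivier (2023), and Heydenreich, Müller, and Terveer (2026). There, paths produce the small eigenvalues, whereas here large shallow neighborhoods do. Frieze and Raut (2024) showed that, for fixed $h$ and fixed mean degree, the largest ball of radius $h$ in an Erdős–Rényi graph has about $\log N/\log_{h+1}N$ nodes.

Our proofs draw on the following ideas:

- the weighted Bethe Hessian of Watanabe and Fukumizu (2009);
- the trace method for non-backtracking walks (Bordenave, Lelarge, and Massoulié 2018; Benaych-Georges, Bordenave, and Knowles 2020);
- its use on a base graph with well separated short cycles (Mohanty, O'Donnell, and Paredes 2020);
- the edge-splitting argument of McDiarmid (1981);
- the decay estimates of Agmon (1982).

## 3. Theoretical Results on the Gap

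We reach the main theorem through three lemmas. The first is known (see Bapat, Lal, and Pati 2006).

**Lemma 3.1.** If $F$ is a forest, then $\mathcal H_F(z)^{-1}$ has entries $z^{d_F(u,v)}$, with zeros between components. If $T$ is a tree with root $o$ and parent map $\pi$, then
$$w^\top\mathcal H_T(t)w=w_o^2+\frac1{1-t^2}\sum_{u\ne o}(w_u-tw_{\pi(u)})^2.\tag1$$

By (1), the vector $w_u=t^{d_T(o,u)}$ has Rayleigh quotient $1/\sum_ut^{2d_T(o,u)}$. This suggests studying the discounted size of a neighborhood.

Let $\mathcal T_i$ be the branching process started from type $i\in[N]$, in which an individual of type $j$ has independent Poisson$(P_{jk})$ numbers of children of each type $k$. Put
$$Z_i=\sum_{u\in\mathcal T_i}t^{2\,\mathrm{depth}(u)},\qquad \Phi_i(\lambda)=\log\mathbb Ee^{\lambda Z_i}.$$
Then
$$\Phi_i(\lambda)=\lambda+\sum_jP_{ij}\big(e^{\Phi_j(t^2\lambda)}-1\big).\tag2$$
Under (U), these functions are finite (Lemma A.1). Let $Z=Z_J$ with $J$ uniform on $[N]$, and define $\theta$, $\Lambda$ and $g_N$ by
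$$\mathbb Ee^{\theta Z}=x,\qquad \Lambda=\frac{\log N}{\zeta^2\theta},\qquad g_N=\frac{\zeta^2-1}{\Lambda}.\tag3$$

The second lemma bounds all subforests of the network at once.

**Lemma 3.2.** Assume (U) and fix $0<b'<b$. Whp there is a set $S_0$ of at most $N^{1-b'}$ nodes such that every forest $F\subset G$ avoiding $S_0$ satisfies $\mathcal H_F(t)\succeq(b\Lambda)^{-1}I$.

The third is a global bound. It is not sharp, but it holds on a complex disc, and this lets us reduce the problem to forests.

**Lemma 3.3.** Let $X(z)=\mathcal H_G(z)+zP$ and $s=((1+\varepsilon/2)\rho)^{-1/2}$. Whp, $\|X(z)^{-1}\|\le Cx$ for all complex $z$ with $|z|\le s$.

**Theorem 3.4.** Assume (U) and fix $\alpha\in(0,1)$. Then, in probability,
$$\max_{1\le j\le N^\alpha}\left|\lambda^\uparrow_{K+j}(H_\zeta)\,\frac{\log(N/j)}{\zeta^2(\zeta^2-1)\theta}-1\right|\longrightarrow0.$$
In particular, the gap is $(1+o(1))g_N=o(\zeta^2)$ whp.

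No condition on signal strength is needed. The next result evaluates $g_N$.

**Corollary 3.5.** Assume (U). In (a) and (b), assume also that all row sums of $P$ equal $\rho$.

(a) If $\log x=o(\zeta^2)$, then
$$g_N\sim\zeta^2(\zeta^2-\rho)\frac{\log x}{\log N}.$$

(b) If $h\ge1$ is fixed, $\log_{h+1}N=o(\zeta^2)$ and $\zeta^2\le(\log_hN)^{o(1)}$, then
$$g_N\sim\zeta^{2h}(\zeta^2-\rho)\frac{\log_{h+1}N}{\log N}.$$

(c) If $\zeta$ is bounded, then
$$g_N=\Theta\!\left(\frac{\zeta^{2\log^*N}}{\log N}\right).$$

*Remark 1.* The iterated logarithm has a simple explanation. At bounded degree, the largest balls of radius $h$ have discounted size about $\zeta^{-2h}\log N/\log_{h+1}N$. Each extra level costs a factor $\zeta^2$ and adds a logarithm in the denominator. For bounded $\zeta$, this trade remains favorable until $h=\log^*N+O(1)$.

Below $\sqrt\rho$ the discounted size has infinite mean, and the answer changes.

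**Theorem 3.6.** Suppose $\rho\ge(\log\log N)^2$ and $1+\varepsilon\le\zeta\le(1-\varepsilon)d_{\min}/\sqrt\rho$. Then whp
$$\lambda^\uparrow_{K+1}(H_\zeta)=\Theta\!\left(\zeta^2\min\left\{1,\frac{\rho\zeta^2}{\log N}\right\}\right).$$

*Remark 2.* Take a common expected degree $\rho\ge(\log\log N)^2$. The gap at $\zeta=\sqrt\rho/2$ exceeds the gap at $\zeta=2\sqrt\rho$ by a factor of order $\min\{x,\rho\}/\log x\to\infty$. The former stays of order $\zeta^2$ down to $\rho\asymp\sqrt{\log N}$, while the latter is $o(\zeta^2)$ throughout the sub-logarithmic regime. Hwang et al. (2023) favor a smaller $\zeta$ than the customary choices. This comparison identifies one advantage of doing so, although we do not claim that it explains their simulations.

## 4. Consequences for Estimation of K

Counting negative eigenvalues can miss weak communities, and one remedy is to count some small positive eigenvalues as well (Le and Levina 2022). We can now say how far a cutoff may be raised above zero.

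**Theorem 4.1.** Assume (U) and $\zeta\le(1-\varepsilon)\mu_K$. Then whp $H_\zeta$ has exactly $K$ negative eigenvalues. For fixed $\gamma\ge0$, the number $\hat K_\gamma$ of eigenvalues not exceeding $\gamma g_N$ satisfies, whp,
$$\hat K_\gamma=K\quad\text{if }\gamma<1,\qquad\qquad \hat K_\gamma=N^{1-1/\gamma+o(1)}\quad\text{if }\gamma>1.$$

The first assertion is of the kind reviewed in Section 2.4. The new part is the transition at $\gamma=1$.

Let $\mathcal L^A=T^{-1/2}H_\zeta T^{-1/2}$ with $T=(\zeta^2-1)I+D$. Define $\mathcal L^P$ by replacing $A$ and $D$ with their expectations.

**Corollary 4.2.** Under (U), whp $\|\mathcal L^A-\mathcal L^P\|\ge1-o(1)$.

*Remark.* Take an Erdős–Rényi network with $\rho=(\log N)^{1/4}$ and $\zeta=\rho^{3/4}$. Lemma 3.2 of Hwang et al. (2023) asserts that this norm is $O(\rho^{-1/2})$ with probability at least $1-e^{-1}$. Since (U) holds, that lemma cannot be correct as stated. Theorem 4.1 recovers the intended conclusion about the count under our assumptions.

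## 5. Discussion

Throughout the range (U), nodes of high degree push $N^{1-o(1)}$ eigenvalues of the Bethe Hessian down to $o(\zeta^2)$. The count survives because these eigenvalues come from trees, on which (1) keeps them positive.

We have not treated the critical window $\zeta\sim\sqrt\rho$. Below $\sqrt\rho$ we obtain only the order of the gap, and only under the conditions of Theorem 3.6. For bounded degrees and $\zeta<\sqrt\rho$, we conjecture that Theorem 3.4 holds with the expectation in (3) restricted to extinction of the branching process. Our results are asymptotic, and the deeper regimes of Corollary 3.5 will not be distinguishable at practical network sizes.

## Supplementary Materials

We use the abbreviations
$$\sigma=\rho t^2,\qquad q=\frac{1+\varepsilon/2}{1+\varepsilon},\qquad \ell=\lceil(\log\log N)^2\rceil.$$
By Chernoff's bound, whp all degrees of $G$ are at most $\log N$. Balls of radius $O(\ell)$ then have $N^{o(1)}$ nodes. The bounds on $P_{ij}$ give a Perron vector with $P\varphi=\rho\varphi$ and $1\le\varphi_i\le\kappa^2$.

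We also use the matrix Bernstein inequality (Tropp 2012). If $Y$ is a sum of independent centered symmetric $N\times N$ matrices of norm at most one, then
$$\mathbb P(\|Y\|\ge u)\le2N\exp\big(-u^2/(2\|\mathbb EY^2\|+2u/3)\big).$$

### Appendix A. Auxiliary Results

**Lemma A.1.** Assume (U).

(i) The $\Phi_i$ are finite. If $0<\eta\le\log(1+\varepsilon/2)$ and $0\le\kappa^2t^2\lambda\le\eta(1-q)$, then $\Phi_i(\lambda)\le\lambda\varphi_i/(1-e^\eta\sigma)$.

(ii) We have $c\le\theta\le\log x$ and $\Lambda\to\infty$. For fixed $a\in(0,1)$, $\max_i\Phi_i(a\zeta^2\theta)=o(\log N)$.

(iii) The contribution $Z_i^{\ge\ell}$ of depths at least $\ell$ satisfies $\mathbb P(Z_i^{\ge\ell}\ge1/\log N)\le Ce^{-\log^2N}$.

*Proof.* The bound in (i) follows from (2) by induction on the number of generations, using $e^u-1\le e^\eta u$ on $[0,\eta]$ and $e^\eta\sigma\le q$. Iterating (2) gives finiteness everywhere.

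Part (i) gives $\theta\ge c$, and $Z\ge1$ gives $\theta\le\log x$. Thus $\zeta^2\theta=o(\log N)$. By (2) and Jensen's inequality,
$$\Phi_i(a\zeta^2\theta)\le\zeta^2\theta+\kappa\rho\,\mathbb Ee^{a\theta Z}\le\zeta^2\theta+\kappa\rho x^a=o(\log N).$$

For (iii), $\log\mathbb Ee^{\lambda Z_i^{\ge k+1}}$ is obtained from the same quantities for $k$ by (2) without its first term. Starting from (i) and using $t^2\le q$, induction gives $\log\mathbb Ee^{\lambda Z_i^{\ge k}}\le q^k\lambda\varphi_i/(1-q)$ whenever $q^k\lambda\le c$. Take $k=\ell$ and $\lambda=\log^3N$, and apply Markov's inequality. ∎

Define $\mathcal B_i$ like $\mathcal T_i$, with Bernoulli$(P_{jk})$ offspring numbers. Since $\log(1+pu)\le pu$, the bounds in (i) and (iii) also hold for $\mathcal B_i$.

**Lemma A.2.** Consider a property of finite rooted trees that is preserved by adding leaves. The probability that $G$ contains such a tree rooted at $i$ is at most the probability that $\mathcal B_i$, cut at depth $N$, has the property.

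*Proof.* Lift each subtree of the complete graph rooted at $i$ to the tree of all node sequences starting at $i$. A lifted subtree uses at most one lift of each pair $e$. Initially, declare all lifts of $e$ present when $A_e=1$.

For one pair $e$ at a time, replace this common indicator by independent copies. Given all other indicators, consider the event that some lifted subtree with the property is present. It is certain, or impossible, or the event that at least one of a nonempty set of lifts of $e$ is present. So the replacement cannot decrease its probability. After all replacements, the present lifted subtrees lie in a copy of $\mathcal B_i$. ∎

**Lemma A.3.** Let $S$ be a set of nodes determined by $G$. Let the integer $r\ge1$ and the number $\tau>0$ satisfy $r\log(2\rho)=o(\tau)$. Suppose that any $j$ nodes all lie in $S$ with probability at most $e^{-j\tau}$, conditionally on the presence of any set of at most $(2r+1)j$ edges.

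Let $F$ be the subgraph induced on the nodes within distance $r$ of $S$. Obtain $\tilde P$ from $P$ by setting the rows and columns of these nodes to zero. Then whp:

- $F$ is a forest;
- each component of $F$ has at most $2\log N/\tau$ nodes of $S$;
- $\|P-\tilde P\|\le e^{-\tau/5}$.

*Proof.* Join each node of $F$ outside $S$ to a neighbor closer to $S$. This partitions the nodes of $F$ into trees of depth at most $r$, each rooted in $S$. Contract these trees.

A cycle in $F$ yields a cycle in the contracted multigraph, possibly a loop, through some number $j\ge1$ of trees. Adding the paths to their roots gives a connected unicyclic subgraph with $m\le(2r+1)j$ nodes, $j$ of them in $S$. There are at most $m^m$ connected unicyclic graphs on $m$ labeled nodes. The expected number of such subgraphs is therefore at most
$$\sum_{m\le(2r+1)j}(2e\kappa\rho)^me^{-j\tau}=e^{-j\tau(1-o(1))}.$$
The sum over $j$ tends to zero.

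Likewise, a component with at least $j$ nodes of $S$ contains a tree on at most $(2r+1)j$ nodes that includes $j$ of them. The same bound holds with an extra factor $N$. Take $j=\lfloor2\log N/\tau\rfloor+1$.

Finally, the expected number of nodes of $F$ is at most $N\sum_{k\le r}(\kappa\rho)^ke^{-\tau}$. Whp there are at most $Ne^{-\tau/2}$, and then the Frobenius norm of $P-\tilde P$ is at most $2\kappa\rho e^{-\tau/4}$. ∎

### Appendix B. Proofs for Section 3

#### B.1. Proof of Lemma 3.1

Expanding the squares gives (1). We prove a weighted form of the first assertion, which is needed later.

Let $W$ be symmetric with zero diagonal. Define $\mathcal H_W(z)$ by
$$\mathcal H_W(z)_{ii}=1+\sum_j\frac{z^2W_{ij}^2}{1-z^2W_{ij}^2},\qquad \mathcal H_W(z)_{ij}=-\frac{zW_{ij}}{1-z^2W_{ij}^2}\quad(i\ne j).$$
Let $W^{(k)}_{ij}$ be the sum, over non-backtracking walks of length $k$ from $i$ to $j$, of the product of the edge weights. As formal power series,
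$$\mathcal H_W(z)\sum_{k\ge0}z^kW^{(k)}=I.\tag4$$
Indeed, fix an endpoint $v$. Let $f_i$ be the generating function of these walks from $i$, and $f_{ij}$ that of those whose first step is $ij$. With $w=zW_{ij}$, we have $f_{ij}=w(f_j-f_{ji})$, so $f_{ij}=(wf_j-w^2f_i)/(1-w^2)$. Substituting into $f_i=\delta_{iv}+\sum_jf_{ij}$ gives (4). Now take $W=A_F$. ∎

#### B.2. Proof of Lemma 3.2

Choose fixed $a\in((1+\varepsilon)^{-1},1)$ and $\delta\in(0,1)$ with $a^3b(1-\delta)>b'$. Put
$$\nu=\frac1{b\Lambda},\qquad f(y)=\frac{t^2y}{1-(1-t^2)y},\qquad\tilde f(y)=f(\min\{y,1-\delta\}).$$
For a finite rooted tree, define recursively $y(T)=\nu+\sum_u\tilde f(y(T_u))$, where $u$ runs over the children of the root and $T_u$ is the subtree below $u$. This quantity does not decrease when leaves are added. Let $S_0$ consist of the roots of all subtrees of $G$ with $y\ge1-\delta$.

In a rooted tree avoiding $S_0$, every $y(T_u)$ is below $1-\delta$. For $0\le y<1$,
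$$\min_w\left\{\frac{(w-tw')^2}{1-t^2}-yw^2\right\}=-f(y)w'^2.$$
Minimizing in (1) from the leaves upward gives $w^\top(\mathcal H_T(t)-\nu I)w\ge(1-y(T))w_o^2\ge0$. It remains to bound $|S_0|$.

Let $Y_i^h$ be the value of $y$ on $\mathcal B_i$ cut at depth $h$. Put $\lambda_0=a^3b\log N$, so that $\lambda_0\nu=a^3\zeta^2\theta$. We claim that, for large $N$ and all $h$,
$$\log\mathbb Ee^{\lambda Y_i^h}\le\Phi_i(\lambda\nu/a)\qquad(0\le\lambda\le\lambda_0).\tag5$$
This is clear for $h=0$. Assume it for $h$, and write $Y=Y_J^h$ with $J$ uniform. Since $\tilde f(y)-t^2y\le t^2y^2/\delta$, we have
$$e^{\lambda\tilde f(y)}\le e^{\lambda t^2y}+\lambda t^2\delta^{-1}y^2e^{\lambda_0\tilde f(y)}.$$
By (2) and the induction hypothesis,
$$\log\mathbb Ee^{\lambda Y_i^{h+1}}\le\Phi_i(\lambda\nu/a)-\lambda(\nu/a-\nu-R),\qquad R=\kappa\sigma\delta^{-1}\,\mathbb E\big[Y^2e^{\lambda_0\tilde f(Y)}\big].$$
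It suffices to show that $R=o(\nu)$, uniformly in $h$.

On $\{Y\le1-\sqrt a\}$ we have $\tilde f(Y)\le t^2Y/\sqrt a$, and hence
$$Y^2e^{\lambda_0\tilde f(Y)}\le C(\lambda_0t^2)^{-2}e^{\lambda_0t^2Y/a}.$$
As $t^2\le a$, (5) bounds the expectation of the last exponential by $\mathbb Ee^{a\theta Z}\le x^a$. This event contributes at most $C\zeta^2x^{a-1}/\log N$ to $R$, which is $o(\nu)$ because $\theta\ge c$.

On $\{Y>1-\sqrt a\}$ we use
$$\tilde f(y)\le\frac{t^2y}{t^2+\delta(1-t^2)}\le(1-c)y.$$
It gives $Y^2e^{\lambda_0\tilde f(Y)}\le N^{-c'}e^{\lambda_0Y}$. By (5) and Lemma A.1(ii), $\mathbb Ee^{\lambda_0Y}=N^{o(1)}$. This contribution is also $o(\nu)$, and (5) follows.

Lemma A.2 and Markov's inequality now give $\mathbb P(i\in S_0)\le N^{-a^3b(1-\delta)+o(1)}$. So whp $|S_0|\le N^{1-b'}$. ∎

#### B.3. Proof of Lemma 3.3

*Step 1: a sparse centering.* Let $L=\log^8N$. Generate a graph $G'$ with edge probabilities $LP_{ij}$ and adjacency matrix $A'$. Obtain $G$ by keeping each edge of $G'$ independently with probability $1/L$. Put $W=A-A'/L$. Given $G'$, the variables $W_e$ are independent and centered, and their $m$th absolute moments are at most $A'_e/L$ for $m\ge2$.

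Let $\mathcal G$ be the event that each ball of radius $\ell$ in $G'$ contains at most one cycle. Its failure requires a subgraph with $O(\ell)$ nodes and more edges than nodes. By a first moment bound, this has probability at most $N^{-1+o(1)}$.

On $\mathcal G$, at most two non-backtracking walks of a given length $k\le\ell$ join two given nodes. Indeed, the universal cover of a unicyclic graph is a line with trees attached, and at most two lifts of a node lie at a given distance from a given point.

*Step 2: a trace bound.* We show that whp
$$\|W^{(k)}\|\le Ck^4x\rho^{k/2}\qquad(1\le k\le\ell).\tag6$$
Let $p=2\lceil(\log N)/4\rceil$. Expand $\mathbb E[1_{\mathcal G}\operatorname{tr}(W^{(k)})^p]$ over closed walks made of $p$ non-backtracking segments of length $k$. Let $\Gamma$ be the graph traced by such a walk and $o$ its starting node. The walk contributes zero unless it uses each edge at least twice and $\Gamma$ has the property defining $\mathcal G$. In that case it contributes at most $\prod_{e\in\Gamma}P_e$.

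Suppose $\Gamma$ has $v$ nodes and $v-1+g=pk/2-h$ edges, where $g,h\ge0$. Nodes of degree one are endpoints of segments. So a spanning tree rooted at $o$ has at most $p+2g$ childless nodes.

Consider a rooted tree with $m$ edges and $l$ childless nodes. By induction, the sum of $\prod_eP_e$ over its labelings with root label $i$ is at most $\rho^m\kappa^{2(l-1)}\varphi_i$. Hence all relabelings of one walk together contribute at most
$$N^{1-g}\rho^{pk/2-h}\kappa^{2p+5g}.\tag7$$

We now count walks up to relabeling. Define the *core* of $\Gamma$ by repeatedly deleting nodes of degree one other than $o$. The deleted edges, called *pendant*, form trees hanging down from the core. Choose a spanning tree, and order the children of each node so that pendant edges appear in order of first traversal.

The contour path of this plane tree has length at most $pk$ and at most $2p+4g$ changes of direction. Given $v$ and $g$, the number of choices for the tree and the $g$ further edges is thus at most
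$$(pk)^{2g}\sum_{j\le2p+4g}\binom{pk}{j}\le(pk)^{2g}k^{2p+4g}e^p.\tag8$$

Given these choices, we reconstruct the segments in order. A segment first ascends pendant edges, then moves in the core, and then descends pendant edges. Any of these phases may be empty. Call a segment *repeating* if it descends a pendant edge that was already traversed.

Each pendant edge is crossed equally often in both directions, and the crossings beyond the first two total $2h$ over all edges. So at most $\min\{p,h\}$ segments repeat. There are at most $2^p$ choices for which ones do, and at most $pk$ endpoints for each.

The descent of any other segment always takes the first unused pendant edge. Its endpoint is therefore determined by the length of the descent and the node where the descent begins. That node is one of at most $k+1$ nodes on the ascent, or a core node within core distance $k$ of the point where the ascent meets the core.

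In the core, $\sum(\deg-2)=2g-2$ and only $o$ can have degree below two. Hence $\sum(\deg-2)_+\le2g$, and every sphere in the core has at most $2g+2$ nodes. This leaves at most $2k\cdot k(2g+4)\le8k^22^g$ endpoints.

Each endpoint allows at most two segments, so the number of walks is at most
$$p^{\min\{p,h\}}(32k^22^g)^p.\tag9$$
Multiply (7), (8) and (9), and use $\rho^{-h}p^{\min\{p,h\}}\le x^p$. Summing over $v\le pk$ and $g$ gives
$$\mathbb E\big[1_{\mathcal G}\operatorname{tr}(W^{(k)})^p\big]\le pkN(Ck^4x\rho^{k/2})^p\sum_{g\ge0}\left(\frac{\kappa^5p^2k^62^p}{N}\right)^g.$$
Since $2^p\le4N^{0.35}$, the last sum is at most two. Markov's inequality and a union bound over $k$ prove (6).

*Step 3: inversion.* Put $\Sigma(z)=\sum_{k\le\ell}z^kW^{(k)}$. By (6), $\|\Sigma(z)\|\le Cx$ for $|z|\le s$.

Whp $G'$ has maximum degree at most $L\log N$, which also bounds the norm of every Taylor coefficient of $\mathcal H_W$. By (4), $\mathcal H_W\Sigma-I$ has only terms of degree above $\ell$. Its norm on the disc is at most $(\log N)^C(s\sqrt\rho)^\ell$, which is smaller than any fixed power of $1/\log N$.

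Comparing entries and taking row sums gives
$$\|\mathcal H_W(z)-\mathcal H_G(z)-zA'/L\|\le C\log N/L.$$
Matrix Bernstein gives $\|A'/L-P\|\le C\log^{-3}N$ whp. Thus $X(z)\Sigma(z)=I+O(\log^{-2}N)$ in norm, and
$$\sup_{|z|\le s}\|X(z)^{-1}-\Sigma(z)\|=o(1).\tag{10}$$
This proves the lemma. Since $X(0)=I$, continuity also shows that $X(z)\succ0$ for real $z\in[-s,s]$. ∎

#### B.4. Proof of Theorem 3.4

Let $n(b)$ be the number of eigenvalues of $\mathcal H_G(t)$ not exceeding $1/(b\Lambda)$. We prove that, for fixed $b$ and $b'$, whp
$$n(b)\le K+N^{1-b'}\qquad\text{if }0<b'<b,\tag{11}$$
$$n(b)\ge N^{1-b'}\qquad\text{if }0<b<b'<1.\tag{12}$$
The theorem follows by applying these bounds on a fine finite grid, at values of $b$ on either side of $\log(N/j)/\log N$, and using $K=N^{o(1)}$.

**Proof of (11).** Let $M=\log^2x$, $k_0=\lceil\sqrt{\log x}\rceil$ and $r=2k_0+1$. Let $S$ be the set of nodes of degree above $M\rho$.

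Given at most $(2r+1)j$ edges, $j$ nodes can all lie in $S$ only if at least $jM\rho/4$ further edges meet them. This has probability at most $(4e\kappa/M)^{jM\rho/4}\le e^{-jM\rho}$. So Lemma A.3 applies with $\tau=M\rho$ and provides $F$ and $\tilde P$.

Put $\tilde X(z)=\mathcal H_G(z)+z\tilde P$. Since $e^{-\tau/5}=o(1/x)$, Lemma 3.3 and positivity on $[-s,s]$ also hold for $\tilde X$. Write
$$\tilde X(z)=I-\sum_{m\ge1}z^mV_m,\qquad\tilde X(z)^{-1}=\sum_{k\ge0}z^kQ_k.$$
Here $V_1=A-\tilde P$, $V_m=A$ for odd $m\ge3$, and $V_m=-D$ for even $m$. For $k\ge1$, $Q_k$ is the sum of the $2^{k-1}$ products $V_{m_1}\cdots V_{m_j}$ with $m_1+\dots+m_j=k$.

Cauchy's estimate gives $\|Q_k\|\le Cxs^{-k}$. Also $(t/s)^2\le\min\{q,2\sigma\}$ and $x\sigma=\Lambda\theta\le\Lambda\log x$. Therefore $Q=\sum_{k\le k_0}t^kQ_k$ satisfies
$$\|\tilde X(t)^{-1}-Q\|\le Cx\sigma q^{k_0/2}=o(\Lambda).\tag{13}$$
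Call a node *near* if it is within distance $k_0$ of $S$, and *far* otherwise.

*Far nodes.* On the complement of $S$, the principal submatrices of $A$ and $D$ have norm at most $M\rho$. Restricting $\tilde X(\pm s)\succ0$ to this set shows that the principal submatrix of $V_1$ has norm at most $CM\sqrt\rho$.

When at most $k_0$ factors $V_m$ are applied to a vector supported on far nodes, all intermediate vectors vanish on $S$. So the far block of $Q$ has norm at most $\sum_{k\le k_0}(CM\sqrt\sigma)^k$. If $\sigma\le x^{-1/2}$, this is at most two. Otherwise it is at most $x^{o(1)}$, while $\Lambda\ge x^{1/2}/\log x$. In both cases it is $o(\Lambda)$.

*Near nodes.* Starting from near nodes, the intermediate vectors stay within distance $2k_0$ of $S$. On such vectors $\tilde P$ vanishes, and $A,D$ act as $A_F,D_F$. By Lemma 3.1, the near block of $Q$ has entries $t^{d_F(u,v)}1\{d_F(u,v)\le k_0\}$.

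Choose $b'<b_2<b_1<b$ and take $S_0$ from Lemma 3.2 for the pair $b_2<b_1$. Delete the rows and columns of the at most $N^{1-b_2+o(1)}$ nodes within distance $k_0$ of $S_0$. What remains of the near block is nonnegative and entrywise at most the corresponding block of $\mathcal H_{F-S_0}(t)^{-1}$. Its norm is therefore at most $b_1\Lambda$.

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. By (13), the remaining principal submatrix of $\tilde X(t)^{-1}$ has norm at most $(b_1+o(1))\Lambda<b\Lambda$. By interlacing, $\tilde X(t)$ has at most $N^{1-b'}$ eigenvalues not exceeding $1/(b\Lambda)$. Since $\tilde P$ has rank at most $K$, (11) follows.

**Proof of (12).** Fix $b_1>b$, $a>1$ and $\delta>0$ with $a^3\le1+\varepsilon$ and $a^2b_1+\delta<b'$.

*Step 1: a favorable level.* We claim that there is an integer $u$ with $1\le u=o(\log N)$ and
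$$\mathbb P(\theta Z\ge u)\ge xe^{-a^2u}.\tag{14}$$
Since $a^2\le\zeta^2/a$, Lemma A.1(ii) gives $\omega:=\log\mathbb Ee^{a^2\theta Z}=o(\log N)$. Put $u_0=\lceil\omega/(a^2-a)\rceil$. If (14) failed for all $u\le u_0$, then
$$\mathbb Ee^{a\theta Z}\le e^a+\sum_{u=1}^{u_0}e^{a(u+1)}xe^{-a^2u}+e^{\omega-(a^2-a)u_0}\le Cx.$$
This contradicts Jensen's bound $\mathbb Ee^{a\theta Z}\ge x^a$. Note that (14) forces $u\to\infty$.

*Step 2: many nodes reach this level.* Reserve a fixed set of $\lceil N^{1-\delta}\rceil$ nodes, and let $G_1$ be the graph induced on the others. Let $\mathcal N$ be the set of nodes $i$ of $G_1$ with
$$\theta\sum_{v:\,d_{G_1}(i,v)<\ell}t^{2d_{G_1}(i,v)}\ge u-1.$$
Breadth-first exploration couples the depth-$\ell$ neighborhoods of one or two given nodes of $G_1$ with independent trees $\mathcal T_i$. The coupling fails with probability at most $N^{-\delta+o(1)}$. Indeed, the truncated trees have sizes with second moment $N^{o(1)}$, and each individual has a child of reserved type with probability at most $2\kappa\rho N^{-\delta}$. Repeated types and the Poisson approximation cost $N^{-1+o(1)}$.

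By (14) and Lemma A.1(iii), $\mathbb E|\mathcal N|\ge(1-o(1))Nxe^{-a^2u}=N^{1-o(1)}$. The variance is at most $N^{2-\delta+o(1)}$. Hence whp $|\mathcal N|\ge\frac12Nxe^{-a^2u}$.

*Step 3: nodes with many neighbors in $\mathcal N$.* Let $m=\lceil b_1\log N/(u-1)\rceil$. Then $m=o(\log N)$ and $mu\sim b_1\log N$. Given $G_1$, each reserved node independently has at least $m$ neighbors in $\mathcal N$ with probability at least
$$\left(\frac{|\mathcal N|\rho}{\kappa Nm}\right)^me^{-2\rho}\ge e^{-a^2um-2\rho}=N^{-a^2b_1-o(1)}.$$
So whp at least $N^{1-\delta-a^2b_1-o(1)}$ reserved nodes do so.

Whp $G$ has at most $N^{o(1)}$ cycles of length at most $2\ell+3$. We can therefore greedily select $\lceil N^{1-b'}\rceil$ of these nodes whose balls of radius $\ell+1$ are disjoint trees.

*Step 4: test vectors.* For a selected node $o$, put $w_v=t^{d_G(o,v)}1\{d_G(o,v)\le\ell\}$. The neighbors of $o$ in $\mathcal N$ lie in different branches, so
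$$\|w\|^2\ge t^2m(u-1)/\theta\ge b_1\Lambda.$$
By (1),
$$w^\top\mathcal H_G(t)w=1+\frac{t^{2\ell+2}}{1-t^2}\,\#\{v:d_G(o,v)=\ell+1\}.$$
By Lemmas A.1(iii) and A.2, whp the second term is $O(1/\log N)$ for all $o$ simultaneously. The vectors have disjoint, nonadjacent supports, so (12) follows from the min–max principle. ∎

#### B.5. Proof of Corollary 3.5

With equal row sums, all $\Phi_i$ equal one function $\Phi$, and $\varphi=\mathbf 1$. Lemma A.1(i) with $\eta\to0$, together with Jensen's inequality, gives
$$\Phi(\lambda)\sim\frac{\lambda}{1-\sigma}\qquad\text{when }0<\lambda=o(\zeta^2).\tag{15}$$
Since $\theta\le\Phi(\theta)=\log x$, this proves (a).

For (b), put $u_k=\Phi(t^{2(k-1)}\theta)$, so that $u_1\sim\log_2N$. By (2),
$$e^{u_{k+1}}-1\le u_k\le2\zeta^2e^{u_{k+1}}.$$
As $\log\zeta=o(\log_{h+1}N)$, induction gives $u_h\sim\log_{h+1}N$. Now apply (15) to $\lambda=t^{2(h-1)}\theta\le u_h$.

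For (c), fix a large constant $\lambda_0$. Let $\overline u_k$ and $\underline u_k$ be the maximum and minimum over $i$ of $\Phi_i(\lambda_0\zeta^{2k})$. Both are at least $\lambda_0$, and $\overline u_0=O(1)$ by Lemma A.1(i) and (2).

Equation (2) gives $\overline u_{k+1}\le Ce^{\overline u_k}$ and $\underline u_{k+1}\ge(e^{\underline u_k}-1)/\kappa$. For large $\lambda_0$, these imply
$$2\overline u_{k+1}\le e^{2\overline u_k},\qquad\underline u_{k+1}/2\ge e^{\underline u_k/2}.$$
Both sequences therefore pass $\log x$ at $k=\log^*N+O(1)$. Since $\min_i\Phi_i(\theta)\le\log x\le\max_i\Phi_i(\theta)$, we get $\theta=\Theta(\zeta^{2\log^*N})$. ∎

#### B.6. Proof of Theorem 3.6

*Upper bound.* Let $m=\lfloor cx\rfloor$ with $c$ small. The expected number of components of $G$ that are stars with $m$ leaves is at least
$$N(2\kappa m)^{-m}e^{-2\kappa\rho(m+1)}\ge N^{1/2}.$$
Distinct overlapping stars cannot both be components. For disjoint stars, the joint probability is at most $(1-\kappa\rho/N)^{-(m+1)^2}=1+o(1)$ times the product of the probabilities. By Chebyshev's inequality, whp there are more than $K$ such components. By (1), each gives $H_\zeta$ an eigenvalue at most $(\zeta^2-1)/(1+t^2m)$.

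*Lower bound.* Let $\xi=1/s$. Since $X(s)\succ0$ and $P\succeq0$, we have $H_\xi+\xi P\succeq0$. Moreover,
$$H_\zeta+\zeta P=\frac\zeta\xi(H_\xi+\xi P)+\Big(1-\frac\zeta\xi\Big)\big(D-(1+\zeta\xi)I\big),\tag{16}$$
where $\zeta/\xi\le1-\varepsilon$ and $\zeta\xi\le(1-\varepsilon/2)d_{\min}$.

Let $S$ be the set of nodes of degree at most $(1-\varepsilon/4)d_{\min}$. Conditioning on the presence of edges only increases degrees. Chernoff's bound for the sum of $j$ degrees thus shows that Lemma A.3 applies with $\tau=c\rho$ and $r=\lceil(\log\log N)^{3/2}\rceil$. By (16), the matrix $Y=H_\zeta+\zeta\tilde P$ satisfies
$$Y\succeq c_1(D+\rho I)-C\rho I_S,\tag{17}$$
where $I_S$ is the coordinate projection onto $S$ and $c_1\in(0,1)$ is a constant.

Let $\lambda$ be the least eigenvalue of $Y$, with unit eigenvector $w$. Then $\lambda^\uparrow_{K+1}(H_\zeta)\ge\lambda$. Since $\zeta^2\le\rho$, we may assume $\lambda\le c_1\rho/2$.

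Let $\chi$ be a function on the nodes that is constant at distance at least $r$ from $S$. The eigenvalue equation gives
$$(\chi w)^\top(Y-\lambda I)(\chi w)=\zeta\sum_{uv\in E(F)}(\chi_u-\chi_v)^2w_uw_v.\tag{18}$$
Also, (1) implies $\zeta A_F\preceq D+\rho I$.

First take $\chi_u=\exp(\gamma\min\{d_G(u,S),r\})$ with $\gamma=\sqrt{c_1}/2$. On each edge, $(\chi_u-\chi_v)^2\le2\gamma^2\chi_u\chi_v$. So the right side of (18) is at most $\gamma^2(\chi w)^\top(D+\rho I)(\chi w)$. With (17), this gives
$$(\chi w)^\top(D+\rho I)(\chi w)\le C\rho\|w_S\|^2.$$
Hence $\|w_S\|^2\ge c$. Moreover, the restriction $w'$ of $w$ to the nodes at distance at least $r-1$ from $S$ satisfies
$$w'^\top(D+\rho I)w'\le C\rho e^{-2\gamma r}=o(1/\log N).$$

Next take $\chi_u=1\{d_G(u,S)<r\}$. By the last bound, the right side of (18) is $o(1/\log N)$. By the Cauchy–Schwarz inequality,
$$(\chi w)^\top Y(\chi w)=(\zeta^2-1)(\chi w)^\top\mathcal H_F(t)(\chi w)\ge\frac{(\zeta^2-1)\|w_S\|^2}{\|(\mathcal H_F(t)^{-1})_{SS}\|}.$$
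Each component of $F$ has at most $m'=Cx$ nodes of $S$, and a forest on at most $m'$ nodes has adjacency norm at most $\sqrt{m'}$. Separating the distances $0$, $1$ and at least $2$ in Lemma 3.1 bounds the denominator by $1+t\sqrt{m'}+t^2m'$.

Thus $\lambda\|\chi w\|^2\ge c\zeta^2/(1+t^2x)-o(1/\log N)$. The first term is at least $c/\log N$, so the lower bound follows. ∎

### Appendix C. Proofs for Section 4

*Proof of Theorem 4.1.* By (11) and (12), it suffices to find $K$ negative eigenvalues. Write $P=V\operatorname{diag}(\mu)V^\top$, where $V$ has $K$ orthonormal columns. Since $\mu_K\ge1$, the entries of $V$ are at most $\kappa\rho/\sqrt N$ in absolute value.

For columns $v,v'$ and $1\le k\le\ell$, expand $\mathbb E(v^\top W^{(k)}v')^2$ over pairs of non-backtracking walks, with $W$ as in B.3. Only pairs that together use each edge at least twice contribute. If the two walks are disjoint, each repeats its own edges and so contains a cycle. In all cases, the union has at most one more node than it has edges.

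There are $N^{o(1)}$ pairs up to relabeling, so the expectation is at most $N^{-1+o(1)}$. By Markov's inequality and (10), whp $R=V^\top X(t)^{-1}V=I+o(1)$. For $w=X(t)^{-1}Va$ with $a\ne0$,
$$w^\top\mathcal H_G(t)w=a^\top Ra-t\,a^\top R\operatorname{diag}(\mu)Ra<0,$$
because $t\mu_K\ge1/(1-\varepsilon)$. ∎

*Proof of Corollary 4.2.* Since $T\succeq(\zeta^2-1)I$, Theorem 3.4 and the min–max principle give $\lambda^\uparrow_{K+1}(\mathcal L^A)\le(1+o(1))/\Lambda=o(1)$. The matrix $I-\mathcal L^P$ is congruent to $\mathbb EA\preceq P$, so it has at most $K$ positive eigenvalues. Hence $\lambda^\uparrow_{K+1}(\mathcal L^P)\ge1$, and Weyl's inequality completes the proof. ∎
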